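# Mixing criteria for long memory linear processes observed at renewal times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a long memory linear process, observed at the times of an independent renewal process, becomes a mixing sequence. The process is invertible with smooth coefficients, as in FARIMA models, and its innovations have finite variance and finite Fisher information. The law of the integer-valued gaps is arbitrary. Strong mixing holds if and only if an explicit function $\delta$, built from the gap law and the memory parameter $d$, tends to zero. If the innovations satisfy a Poincaré inequality, this is also the criterion for $\rho$-mixing. Under a smoothness and fourth moment condition on the innovations, absolute regularity holds if and only if $\int_1^\infty\delta(t)^2\,dt/t<\infty$. For gaps with a regularly varying tail of index $\alpha>0$, strong mixing holds exactly when $\alpha\le 1-2d$. Under the same smoothness condition, we find the exact order of the strong mixing and absolute regularity coefficients when $\alpha<1-2d$.

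## 1 Introduction

Records in astronomy, finance and medicine are often collected at uneven times, with occasional interruptions far longer than the typical spacing. A standard model for such a record is
$$Y_k=X_{T_k},\tag{1}$$
where $X$ is stationary and $T$ is an independent renewal process with gaps $\Delta_k=T_k-T_{k-1}$. When $X$ has long memory, a basic question is whether the interruptions can remove it.

This question has been studied through covariances and partial sums. Philippe and Viano (2010) found that gaps with infinite mean can make the covariances of $Y$ summable. Ould Haye and Philippe (2025) considered a linear process with memory parameter $d$ and gaps with tail index $\alpha$. They proved that the normalized sums of $Y$ converge to a normal variance mixture if $1-2d<\alpha<1$. The limit is normal if $\alpha\le1-2d$, if $\alpha=1$, or if the gaps have a finite mean. Ould Haye and Philippe (2026) extended this to continuous time.

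Much of the inference theory for weakly dependent data requires a mixing condition. Summable covariances and a central limit theorem do not provide one (Bai and Taqqu, 2016). The known results on mixing under random sampling, such as Charlot and Rachdi (2008) and Brandes et al. (2023), show that $Y$ inherits it from $X$. They do not apply to the processes considered here, which are not mixing. For stationary Gaussian sequences there are complete spectral criteria (Kolmogorov and Rozanov, 1960; Helson and Sarason, 1967; Ibragimov and Rozanov, 1978). These do not apply either: $Y$ is in general not Gaussian even if $X$ is (Philippe et al., 2021), and given $T$ it is not stationary.

We give necessary and sufficient conditions for $Y$ to be mixing, valid for every gap law on the positive integers. For $t\ge1$, put
$$\mu(t)=\mathbb E\min(\Delta_1,t),\qquad w(t)=\frac{t^{2d}}{\mu(t)},\qquad W(t)=1+\int_1^t w(x)\frac{dx}{x},\qquad \delta(t)=\frac{w(t)}{W(t)}.\tag{2}$$
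Suppose that $X$ is an invertible linear process with smooth coefficients, and that its innovations have finite variance and finite Fisher information. Theorem 1 shows that
$$Y\text{ is strongly mixing}\iff\delta(t)\to0\iff \frac1n\operatorname{Var}\Big(\sum_{k=1}^nY_k\Big)\text{ is slowly varying}.$$
If the innovations satisfy a Poincaré inequality, these properties are equivalent to $\rho$-mixing. Under a smoothness and fourth moment condition on the innovations,
$$Y\text{ is absolutely regular}\iff\int_1^\infty\delta(t)^2\,\frac{dt}t<\infty .$$
The criteria are the same whether or not the gaps are recorded.

Theorem 2 treats regularly varying tails. It shows that the two normal regimes of Ould Haye and Philippe (2025) differ in nature, since $Y$ is strongly mixing only when $\alpha\le1-2d$. On the line $\alpha=1-2d$, it can be absolutely regular with nonsummable covariances. It can also be $\rho$-mixing without being absolutely regular.

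The proofs imitate a change in the past innovations by a shift of the future ones. This idea goes back to Gorodetskii (1977) and Pham and Tran (1985), who used it for summable coefficients. The role of Fisher information for square summable shifts is due to Shepp (1965). Our main new estimate, Proposition 1, bounds the cheapest shift that has the required effect at the renewal times only. It is related to capacity estimates for the range of a random walk (Jain and Orey, 1968). For i.i.d. sceneries seen along a random walk, mixing was studied by den Hollander and Steif (1997). There the dependence comes from revisited sites, whereas a renewal process never revisits a site.

Section 2 contains a lemma on the renewal process and the main estimate. In Section 3 we bound the mixing coefficients and prove the two theorems. Section 4 proves the lemmas.

## 2 Interpolating on the range of a renewal process

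Let
$$X_t=\sum_{i\ge0}a_i\epsilon_{t-i},\qquad t\in\mathbb Z,$$
where the $\epsilon_j$ are i.i.d. with mean 0 and variance 1. Set $a_i=0$ for $i<0$, $A(z)=\sum_i a_iz^i$ and $\nabla f(t)=f(t+1)-f(t)$. The following condition is assumed throughout.

**(A)** For some $0<d<1/2$, $C_d>0$ and $c>0$,
$$a_i\sim C_d\,i^{d-1},\qquad \nabla^2a_i=O(i^{d-3}),\qquad |A(z)|\ge c|1-z|^{-d}\quad(|z|<1).$$

Every causal and invertible FARIMA$(p,d,q)$ process satisfies (A). We write $r=1-2d$. The letters $c,C$ denote positive constants whose values may vary, $|\cdot|$ is the $\ell^2$ norm, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

By summation, $|\nabla^ma_i|\le C(1+i)^{d-1-m}$ for $i\ge0$ and $m=0,1,2$. The covariance of $X$ satisfies $\sigma_X(h)\sim\tilde C_dh^{-r}$ with $\tilde C_d>0$ (Giraitis et al., 2012, Proposition 3.2.1), and
$$|\nabla^m\sigma_X(h)|\le\sum_i|a_i||\nabla^ma_{i+h}|\le C(1+h)^{-r-m},\qquad h\ge0,\quad m=0,1,2.\tag{3}$$

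The gaps $(\Delta_k)_{k\in\mathbb Z}$ are i.i.d. in $\mathbb N=\{1,2,\dots\}$ and independent of $(\epsilon_j)$, and $T_0=0$. The sequence $(Y_k,\Delta_k)_{k\in\mathbb Z}$ is then strictly stationary. Define
$$U(t)=\sum_{k\ge0}P(T_k\le t),\qquad g(k)=\mathbb E(1+T_k)^{-r},\qquad V(n)=\sum_{k=0}^{n-1}g(k),\qquad\gamma(n)=\frac{ng(n)}{V(n)}\le1.$$
Since $T_k\ge k$, we have $\sigma_Y(k)=\mathbb E\sigma_X(T_k)\sim\tilde C_d\,g(k)$.

In (2), $\mu(t)\ge1$ is nondecreasing and $\mu(t)/t$ is nonincreasing. Hence $w$, $W$ and $\delta$ vary by bounded factors on each interval $[t,2t]$. With $w_i=w(2^i)$, we also have
$$W(2^j)\asymp W_j:=w_0+\dots+w_j\le C2^{2dj}.\tag{4}$$

**Lemma 1.**

*(i) For $t\ge1$ and $n\ge0$,*
$$\frac t{\mu(t)}\le U(t)\le\frac{2t}{\mu(t)},\qquad\sum_{k\ge n}P(T_k\le t)\le P(T_n\le t)\,U(t).$$

*(ii) For $k,m,n\ge1$, we have $g(km)\le2k^{-r}g(m)$ and $\mathbb E\big(\sum_{h=0}^{n-1}(1+T_h)^{-r}\big)^2\le2V(n)^2$.*

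*(iii) If $\gamma(2^l)\to0$, then $\delta(t)\to0$. If $\sum_l\gamma(2^l)^2<\infty$, then $\int_1^\infty\delta(t)^2dt/t<\infty$.*

*Proof.* See Section 4. ∎

For a finite set $\mathcal S\subset\mathbb N$ and a real sequence $\xi$ on $\mathbb N$, let
$$\|\xi\|_{\mathcal S}=\min\Big\{|y|:\ y\in\ell^2(\mathbb N),\ \sum_{j=1}^ta_{t-j}y_j=\xi(t)\text{ for all }t\in\mathcal S\Big\}.$$
This is the size of the smallest shift of $\epsilon_1,\epsilon_2,\dots$ that adds $\xi$ to $X$ on $\mathcal S$. The constraints can be met because $a_0\neq0$. The minimizer $B_{\mathcal S}\xi$ is linear in $\xi$ and is supported in $[1,\max\mathcal S]$.

For $t\in\mathbb Z$, let $\mathbf a_t=(a_{t+i})_{i\ge0}$. Adding $u=(u_i)_{i\ge0}$ to the past innovations $(\epsilon_{-i})_{i\ge0}$ adds $\xi_u(t)=\langle\mathbf a_t,u\rangle$ to $X_t$. We write $e_i$ for the coordinate vectors. For $j\ge0$, set
$$\delta_{n,j}=\delta(2^j)P(T_n\le2^{j+2}),\qquad\lambda_n=\sup_j\delta_{n,j},$$
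$$N_j(\xi)=2^{-j}\sum_{2^{j-1}\le t\le2^{j+1}}\big(\xi(t)^2+4^j(\nabla\xi(t))^2\big).$$

**Proposition 1.** *Assume (A). Let $1\le n\le n'$ and $\mathcal T=\{T_n,\dots,T_{n'}\}$. For every deterministic sequence $\xi$,*
$$\mathbb E\|\xi\|_{\mathcal T}^2\le C\sum_{j\ge0}\delta_{n,j}\,2^{jr}N_j(\xi).\tag{5}$$
*In particular, the quadratic form $q(u)=\mathbb E\|\xi_u\|^2_{\mathcal T}$ satisfies*
$$q(u)\le C\lambda_n|u|^2,\qquad q(e_i)\le C\omega_n(i),\tag{6}$$
*where*
$$\omega_n(i):=\sum_{j\ge0}\frac{\delta_{n,j}2^{jr}}{(2^j+i)^{1+r}}\le\frac{C\lambda_n}{1+i}.$$
*The constants depend only on $(a_i)$.*

*Proof.* **Step 1: a deterministic bound.** Let $f=\sum_{i\ge0} f_i$ be a finite sum of sequences on $\mathbb Z$, each with finite support in $\mathbb N$, and suppose $f=\xi$ on $\mathcal T$. Write $\hat f(z)=\sum_t f(t)z^t$. The Taylor coefficients of $\hat f/A$ form an admissible $y$, so (A) gives
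$$\|\xi\|_{\mathcal T}^2\le C\int_{|z|=1}|\hat f(z)|^2|1-z|^{2d}\,|dz|.$$
For $0<x\le2$ we have $\sum_{i\ge0}2^{2di}/(1+4^ix^2)\le Cx^{-2d}$. With $x=|1-z|$, the Cauchy–Schwarz inequality therefore gives
$$x^{2d}|\hat f|^2\le C\sum_i2^{-2di}(1+4^ix^2)|\hat f_i|^2.$$
By Parseval's identity,
$$\|\xi\|^2_{\mathcal T}\le C\sum_i2^{-2di}\big(|f_i|^2+4^i|\nabla f_i|^2\big).\tag{7}$$

**Step 2: choice of the $f_i$.** Let $\chi_j$ be the piecewise linear tent function that equals 1 at $2^j$ and vanishes outside $(2^{j-1},2^{j+1})$. Then $\sum_{j\ge0}\chi_j=1$ on $\mathbb N$. The sequences $\xi_j=\chi_j\xi$, extended by zero to $\mathbb Z$, satisfy
$$|\nabla\xi_j|^2\le C2^{-j}N_j(\xi),\qquad\sup_t\xi_j(t)^2\le C2^j|\nabla\xi_j|^2\le CN_j(\xi).$$
Put
$$\psi_i(t)=\big(1-2^{-i}\operatorname{dist}(t,\mathcal T)\big)_+,\qquad f_i=\psi_i\sum_{j\ge i}\frac{w_i}{W_j}\,\xi_j,$$
keeping only the finitely many $j$ with $2^{j-1}<T_{n'}$. Since $\psi_i=1$ on $\mathcal T$ and $\sum_{i\le j}w_i/W_j=1$, we have $\sum_i f_i=\xi$ on $\mathcal T$. The supports of the $\xi_j$ have bounded overlap, so (7) gives
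$$\|\xi\|_{\mathcal T}^2\le C\sum_{i\le j}\frac{w_i^2}{W_j^2}\,2^{-2di}\Big(|\psi_i\xi_j|^2+4^i|\nabla(\psi_i\xi_j)|^2\Big).\tag{8}$$

Let $L_{ij}$ be the number of integers in $[1,2^{j+1}]$ within distance $2^i$ of $\mathcal T$. We have $|\nabla\psi_i(t)|\le2^{-i}$, and $\psi_i\xi_j\equiv0$ if $T_n>2^{j+2}$. Since $4^i2^{-j}\le2^i$, the product rule bounds the last bracket in (8) by
$$CN_j(\xi)\big(L_{ij}+2^i\mathbf 1_{\{T_n\le2^{j+2}\}}\big).$$

**Step 3: averaging.** Counting the points in a union of intervals of equal length gives
$$L_{ij}\le3\cdot2^i\mathbf 1_{\{T_n\le2^{j+2}\}}+3\sum_{k\ge n}\mathbf 1_{\{T_k\le2^{j+2}\}}\min(\Delta_{k+1},2^i).$$
Here $\Delta_{k+1}$ is independent of $T_k$, and $2^i\le2^j\mu(2^i)/\mu(2^j)$ for $i\le j$. By Lemma 1(i), the bracket in (8) has expectation at most
$$CN_j(\xi)\,P(T_n\le2^{j+2})\,\frac{2^j\mu(2^i)}{\mu(2^j)}.$$
Now $2^{-2di}\mu(2^i)=1/w_i$ and $2^j/\mu(2^j)=2^{jr}w_j$. The sum over $i\le j$ thus contributes $\sum_{i\le j}w_i/W_j^2=1/W_j$, and (5) follows from (4).

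**Step 4: proof of (6).** For $t\ge1$ we have $|\xi_u(t)|+t|\nabla\xi_u(t)|\le C\sum_i(t+i)^{d-1}|u_i|$. Hence
$$N_j(\xi_u)^{1/2}\le C\sum_i(2^j+i)^{-(1+r)/2}|u_i|.$$
Taking $u=e_i$ gives the second bound in (6). For general $u$, let $u^{(l)}$ be its restriction to $2^l\le i+1<2^{l+1}$. By the Cauchy–Schwarz inequality,
$$2^{jr/2}N_j(\xi_u)^{1/2}\le C\sum_l2^{-r|j-l|/2}|u^{(l)}|.$$
Young's inequality gives $\sum_j2^{jr}N_j(\xi_u)\le C|u|^2$, which proves the first bound. ∎

**Remark 1.** By Lemma 1(i), $\sum_kg(k)\asymp\sum_i2^{-ir}U(2^i)\asymp W(\infty)$. Also $\log W(t)=\int_1^t\delta(x)\,dx/x$. So the covariances of $Y$ are summable if and only if $\int_1^\infty\delta(t)\,dt/t<\infty$. Using only the scale $i=0$ in Step 2 would give (5) with $w$ in place of $\delta$. The factor $1/W$, gained by using all scales, is what makes the criteria below exact.

## 3 Mixing behaviour of the sampled process

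For a stationary sequence $Y$, let $\mathcal P=\sigma(Y_k,k\le0)$ and $\mathcal F_n=\sigma(Y_k,k\ge n)$. We use three coefficients (see Bradley, 2005):

- $\alpha_Y(n)$ is the supremum of $|P(E\cap E')-P(E)P(E')|$ over $E\in\mathcal P$ and $E'\in\mathcal F_n$.
- $\rho_Y(n)$ is the maximal correlation between $L^2(\mathcal P)$ and $L^2(\mathcal F_n)$.
- $\beta_Y(n)=\beta(\mathcal P,\mathcal F_n)$ is the total variation distance between the joint law and the product of its marginals.

The sequence is strongly mixing, $\rho$-mixing or absolutely regular if the respective coefficient tends to zero. We have $\alpha_Y\le\min(\rho_Y,\beta_Y)$. The coefficients of $(Y_k,\Delta_k)$ are denoted by $\tilde\alpha,\tilde\rho,\tilde\beta$, and they dominate those of $Y$.

We use the following conditions on the innovations.

**(F)** $\epsilon_0$ has an absolutely continuous density $p$ with $J=\int p'^2/p<\infty$.

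**(P)** $\operatorname{Var}h(\epsilon_0)\le C\,\mathbb Eh'(\epsilon_0)^2$ for all Lipschitz functions $h$.

**(G)** $\epsilon_0$ has the law of $\varphi(Z)$, where $Z$ is standard normal, $\varphi\in C^2$, $\varphi'>0$, and
$$\mathbb E\big[\varphi(Z)^4+\varphi'(Z)^4+\varphi''(Z)^4+\varphi'(Z)^{-8}\big]<\infty.$$

After standardization, the normal and logistic laws satisfy all three conditions. Student laws satisfy (F) with more than two degrees of freedom, and (G) with more than four. Writing a law as a smooth image of a normal law, in order to integrate by parts, is a device used for instance by Chatterjee (2009).

The next lemma replaces (P) when the innovations have only two moments.

**Lemma 2.** *Let $x_0,\dots,x_M$ be i.i.d. with variance 1. Let $v_0,\dots,v_M$ be vectors in a Euclidean space with $\sum_iv_iv_i^\top\le\lambda I$ and $|v_i|^2\le\lambda/(i+1)$. If $H$ is 1-Lipschitz with values in $[0,1]$, then*
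$$\operatorname{Var}H\Big(\sum_i x_iv_i\Big)\le C\sqrt\lambda,$$
*where $C$ is an absolute constant.*

**Lemma 3.** *Assume (F) and (G). Let $x$ and $x^+$ be independent finite vectors whose coordinates are i.i.d. copies of $\epsilon_0$. For every orthogonal projection $\Pi$ and every matrix $B$ of matching dimensions,*
$$\beta(\Pi x,\ x^++Bx)^2\le C\Big(\|B\Pi\|_{HS}^2+\sum_i\Pi_{ii}|Be_i|^2\Big),\tag{9}$$
*where $C$ depends only on the law of $\epsilon_0$.*

Both lemmas are proved in Section 4.

**Proposition 2.** *Assume (A) and (F). For every gap law and every $n\ge1$:*

*(i) $\tilde\alpha(n)\le C\lambda_n^{1/4}$.*

*(ii) Under (P), $\tilde\rho(n)\le C\lambda_n^{1/2}$.*

*(iii) Under (G), $\tilde\beta(2n)^2\le C\sum_j\delta_{n,j}^2$.*

*Proof.* By the usual approximation of $\sigma$-fields, it suffices to consider observations $Y_k$ with $|k|\le n'$ and to obtain bounds free of $n'$. Let $\mathcal T=\{T_n,\dots,T_{n'}\}$ and $Bu=B_{\mathcal T}\xi_u$, so that $\mathbb E|Bu|^2=q(u)$.

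**Parts (i) and (ii).** Let $F$ be a bounded function of $(\Delta_k)_{k\ge1}$ and $Y_n,\dots,Y_{n'}$. For $x\in\mathbb R^{M+1}$, let $h(x)$ and $h_2(x)$ be the expectations of $F$ and $F^2$ when $(\epsilon_0,\dots,\epsilon_{-M})$ is set equal to $x$. By independence and martingale convergence, as $M\to\infty$,
$$h(\epsilon_0,\dots,\epsilon_{-M})\to\mathbb E(F\mid\epsilon_j,\Delta_j,\ j\le0)\quad\text{in }L^2.$$
It is therefore enough to bound $\operatorname{Var}h$ uniformly in $M$.

Replacing $x$ by $x+u$ has the same effect on $Y_n,\dots,Y_{n'}$ as adding $Bu$ to $(\epsilon_1,\dots,\epsilon_{T_{n'}})$. Given the gaps, let $p_y$ be the density of this vector shifted by $y$. Since $\int((\sqrt p)')^2=J/4$ and squared Hellinger distance is subadditive over products,
$$\int(\sqrt{p_y}-\sqrt{p_0})^2\le J|y|^2/4.$$
Factor $p_y-p_0=(\sqrt{p_y}-\sqrt{p_0})(\sqrt{p_y}+\sqrt{p_0})$ with $y=Bu$. Apply the Cauchy–Schwarz inequality jointly in this integral, the gaps and the remaining innovations. This gives
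$$|h(x+u)-h(x)|^2\le\frac J2\,q(u)\big(h_2(x)+h_2(x+u)\big).\tag{10}$$

Suppose $0\le F\le1$, and let $R$ be the symmetric nonnegative matrix with $|Ru|^2=Jq(u)$ on $\mathbb R^{M+1}$. By (10), $h(x)=H(Rx)$ for a 1-Lipschitz function $H$ on the range of $R$. By (6), Lemma 2 applies with $v_i=Re_i$ and $\lambda=C\lambda_n$. Thus $\operatorname{Var}h\le C\lambda_n^{1/2}$, which proves (i).

For any bounded $F$, (10) applied to $F$ and to $F^2$ shows that $h$ and $h_2$ are Lipschitz. Letting $u\to0$ gives $|\operatorname{grad}h|^2\le C\lambda_nh_2$ almost everywhere. The Poincaré inequality passes to product measures with the same constant. Hence $\operatorname{Var}h\le C\lambda_n\mathbb EF^2$, which proves (ii).

**Part (iii).** Let $\mathcal T^-=\{-T_{-n},\dots,-T_{-n'}\}$, an independent copy of $\mathcal T$, and put $Y^\pm=(Y_{\pm k})_{n\le k\le n'}$. Let $\Pi$ be the orthogonal projection onto the span of the linearly independent vectors $\mathbf a_{-s}$, $s\in\mathcal T^-$.

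Condition on the gaps, and first set $\epsilon_j=0$ for $j<-M$. Write $x=(\epsilon_0,\dots,\epsilon_{-M})$ and $x^+=(\epsilon_1,\dots,\epsilon_{T_{n'}})$. Then $Y^+$ is a function of $x^++Bx$. Likewise $Y^-$ is a function of $\Pi_Mx$, where $\Pi_M$ projects onto the span of the truncated vectors $\mathbf a_{-s}$. So Lemma 3 applies.

As $M\to\infty$, $\Pi_M\to\Pi$ in trace norm. Also $B$ is bounded, and total variation distance is lower semicontinuous under weak convergence. Hence $\beta(Y^-,Y^+\mid T)^2$ is bounded by the right side of (9).

The gap sequences on the two sides of the origin are independent, and the conditional law of $Y^\pm$ depends only on its own side. The $\beta$ coefficient between $(Y^-,(\Delta_k)_{k\le0})$ and $(Y^+,(\Delta_k)_{k\ge1})$ therefore equals $\mathbb E\beta(Y^-,Y^+\mid T)$. It remains to bound the expectation of each term in (9) by
$$C\sum_{j,j'}\delta_{n,j}\delta_{n,j'}2^{-r|j-j'|},\tag{11}$$
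since (11) is at most $C\sum_j\delta_{n,j}^2$.

*First term.* Given $\mathcal T^-$, apply (5) to $\xi_o$ for each $o$ in an orthonormal basis of the range of $\Pi$, and sum. This gives
$$\mathbb E\|B\Pi\|_{HS}^2\le C\sum_j\delta_{n,j}2^{jr}\,2^{-j}\sum_{2^{j-1}\le t\le2^{j+1}}\mathbb E\Big(|\Pi\mathbf a_t|^2+4^j|\Pi(\mathbf a_{t+1}-\mathbf a_t)|^2\Big).$$
The Gram matrix of the $\mathbf a_{-s}$ is $\Sigma=(\sigma_X(s-s'))_{s,s'\in\mathcal T^-}$. On the other hand, $\|\xi\|_{\mathcal T^-}^2=\xi^\top\Sigma_0^{-1}\xi$, where $\Sigma_0\le\Sigma$ is the covariance matrix of the sums $\sum_{j=1}^sa_{s-j}\epsilon_j$, $s\in\mathcal T^-$. Hence $\xi^\top\Sigma^{-1}\xi\le\|\xi\|^2_{\mathcal T^-}$. Since $\langle\mathbf a_{-s},\mathbf a_t\rangle=\sigma_X(s+t)$, we obtain
$$|\Pi\mathbf a_t|\le\|\sigma_X(\cdot+t)\|_{\mathcal T^-},\qquad|\Pi(\mathbf a_{t+1}-\mathbf a_t)|\le\|\nabla\sigma_X(\cdot+t)\|_{\mathcal T^-}.$$
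By (5) and (3), the inner expectation above is at most $C\sum_{j'}\delta_{n,j'}2^{j'r}(2^j+2^{j'})^{-2r}$. This yields (11).

*Second term.* By independence and (6), its expectation is at most $C\,\mathbb E\sum_i\Pi_{ii}\omega_n(i)$. Orthonormalize the $\mathbf a_{-s}$ in decreasing order of $s$. The basis vector attached to $s$ is then supported in $\{i\ge s\}$. As $\omega_n$ is nonincreasing,
$$\sum_i\Pi_{ii}\omega_n(i)\le\sum_{s\in\mathcal T^-}\omega_n(s).$$
By Lemma 1(i) and (4), the mean number of points of $\mathcal T^-$ in $[2^{j'},2^{j'+1})$ is at most $C\delta_{n,j'}2^{j'r}W_{j'}\le C\delta_{n,j'}2^{j'}$. Finally, $2^{jr+j'}(2^j+2^{j'})^{-1-r}\le2^{-r|j-j'|}$, so we again obtain (11). ∎

We can now state the main result.

**Theorem 1.** *Assume (A) and (F), and let the gaps have any law on $\mathbb N$.*

*(i) The following are equivalent:*

- *(a) $Y$ is strongly mixing.*
- *(b) $(Y_k,\Delta_k)$ is strongly mixing.*
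- *(c) $\delta(t)\to0$ as $t\to\infty$.*
- *(d) $v(n)=n^{-1}\operatorname{Var}(Y_1+\dots+Y_n)$ is slowly varying.*

*(ii) Under (P), these conditions are also equivalent to the $\rho$-mixing of either sequence.*

*(iii) Under (G), either sequence is absolutely regular if and only if*
$$\int_1^\infty\delta(t)^2\,\frac{dt}t<\infty.\tag{12}$$
*Moreover, under (G) and for all large $n$,*
$$\tilde\beta(2n)\le C\sum_{k\ge n}\sigma_Y(k).\tag{13}$$

For the second theorem, consider the tails
$$P(\Delta_1>x)=x^{-\alpha}\ell(x),\qquad x\ge1,\quad0<\alpha\le1,\tag{14}$$
with $\ell$ slowly varying. Let $b_n$ satisfy $nP(\Delta_1>b_n)\to1$.

**Theorem 2.** *Assume (A) and (F).*

*(i) If $\mathbb E\Delta_1<\infty$, or if (14) holds with $\alpha>1-2d$, then $Y$ is not strongly mixing.*

*(ii) If (14) holds with $\alpha=1-2d$, then $Y$ is strongly mixing. Under (G), it is absolutely regular if and only if*
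$$\int_1^\infty\Big(1+\int_1^t\frac{dx}{x\ell(x)}\Big)^{-2}\frac{dt}{t\,\ell(t)^2}<\infty.$$

*(iii) If (14) holds with $\alpha<1-2d$, then $Y$ is strongly mixing. Under (G), as $n\to\infty$,*
$$\alpha_Y(n)\asymp\beta_Y(n)\asymp n\,b_n^{2d-1}.\tag{15}$$

The table compares these results with the limit laws of Ould Haye and Philippe (2025).

| Gap law | Limit of the sums | Strongly mixing | Absolutely regular, under (G) |
|---|---|---|---|
| finite mean, or $\alpha=1$ | normal | no | no |
| $1-2d<\alpha<1$ | normal variance mixture | no | no |
| $\alpha=1-2d$ | normal | yes | depends on $\ell$ |
| $\alpha<1-2d$ | normal | yes | yes, with rate (15) |

**Proof of Theorem 1.** Since $T_n\ge n$, we have $\delta_{n,j}=0$ when $2^{j+2}<n$. So (c) implies $\lambda_n\to0$, and (12) implies $\sum_j\delta_{n,j}^2\to0$. Proposition 2 then gives (c)⇒(b)⇒(a), and the sufficiency statements in (ii) and (iii). By Lemma 1(iii), it remains to prove (13) and the following three claims:
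$$\alpha_Y(n)\to0\ \Longrightarrow\ \gamma(n)\to0,\tag{16}$$
$$\gamma(n)\to0\iff v\text{ is slowly varying},\tag{17}$$
$$\mathbb E\epsilon_0^4<\infty\ \text{ and }\ \beta_Y(n)\to0\ \Longrightarrow\ \sum_l\gamma(2^l)^2<\infty.\tag{18}$$
We will use that $\gamma(n)/n$ is nonincreasing. Consequently, it suffices to prove $\gamma(n)\to0$ along the multiples of a fixed integer.

**Proof of (16).** Define two block sums
$$S_n^\pm=\frac1{\sqrt{nV(n)}}\sum_{k=n}^{2n-1}Y_{\pm k}=\sum_ju^\pm_{n,j}\,\epsilon_j,$$
whose coefficient vectors $u_n^\pm$ depend only on $T$. Put
$$\Gamma_n=\langle u_n^-,u_n^+\rangle,\qquad K_n=\tfrac12\big(|u_n^-|^2+|u_n^+|^2\big).$$
The $T_k$ are distinct, so $\sup_j|u_{n,j}^\pm|\le Cn^{d-1/2}$. By (3), Lemma 1(ii) and Minkowski's inequality, $\|K_n\|_2\le C$.

For large $n$, (3) and $\sigma_X(h)\sim\tilde C_dh^{-r}$ show that
$$\Gamma_n\asymp\sum_j|u_{n,j}^-u^+_{n,j}|\asymp\frac1{nV(n)}\sum_{k,k'=n}^{2n-1}(1+T_{k'}-T_{-k})^{-r}.\tag{19}$$
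In particular, $0\le\Gamma_n\le K_n$ and $\mathbb E\Gamma_n\ge c\gamma(4n)$.

Near the origin, $\psi(x)=\log\mathbb Ee^{ix\epsilon_0}$ is $C^2$, with $\psi(0)=\psi'(0)=0$ and $\psi''(0)=-1$. Thus, as $x,y\to0$,
$$\psi(x)=-\tfrac12x^2(1+o(1)),\qquad\psi(x-y)-\psi(x)-\psi(-y)=xy\,(1+o(1)).$$
Summing over $j$ and using (19), we get
$$\mathbb E(e^{iS_n^-}\mid T)\,\mathbb E(e^{-iS_n^+}\mid T)=e^{z_0},\qquad\mathbb E(e^{iS_n^--iS_n^+}\mid T)=e^{z_0+z_1}.$$
Here $|z_0+K_n|\le\eta_nK_n$ and $|z_1-\Gamma_n|\le\eta_n\Gamma_n$ for a deterministic sequence $\eta_n\to0$. Both exponents lie in the closed left half-plane, where the exponential is 1-Lipschitz. Hence
$$\operatorname{Re}(e^{z_0+z_1}-e^{z_0})=\operatorname{Re}\Big(z_1\int_0^1e^{z_0+\theta z_1}d\theta\Big)\ge\Gamma_ne^{-K_n}-\eta_n\Gamma_n(1+2K_n).$$

The two factors of $e^{z_0}$ depend on disjoint sets of gaps. So $\mathbb E(e^{z_0+z_1}-e^{z_0})$ is the covariance of two complex variables of modulus one, separated by $2n$ indices. Its modulus is at most $16\alpha_Y(2n)$. Jensen's inequality under the probability measure $\Gamma_n\,dP/\mathbb E\Gamma_n$, followed by the Cauchy–Schwarz inequality, now gives
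$$16\,\alpha_Y(2n)\ge\mathbb E\Gamma_n\,\exp\Big(-C\frac{\|\Gamma_n\|_2}{\mathbb E\Gamma_n}\Big)-C\eta_n\|\Gamma_n\|_2.\tag{20}$$
Since $\|\Gamma_n\|_2\le C$, strong mixing forces $\mathbb E\Gamma_n\to0$. Hence $\gamma(4n)\to0$.

**Proof of (17).** We have
$$v(n)=\sigma_Y(0)+2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\sigma_Y(k),\qquad v(n+1)-v(n)=\frac2{n(n+1)}\sum_{k=1}^nk\sigma_Y(k).$$
Also $c\le v(n)\le CV(n)$. The lower bound holds because the $T_k$ are distinct and, by (A), the spectral density of $X$ is bounded below.

Suppose $\gamma(n)\to0$. Then $\sum_{k\le n}k|\sigma_Y(k)|=o(nV(n))$. If $V$ is unbounded, the first identity gives $v(n)\sim2\tilde C_dV(n)$. So $v\asymp V$ whether or not $V$ is bounded. The second identity gives $v(n+1)-v(n)=o(v(n)/n)$, and therefore $v$ is slowly varying.

Conversely, summing the second identity gives $v(2n)-v(n)\ge cng(2n)-C/n$. If $v$ is slowly varying, the left side is $o(V(n))$. Hence $\gamma(2n)\to0$.

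**Proof of (18).** Write $\gamma_l=\gamma(2^l)$, and suppose $\sum_l\gamma_l^2=\infty$. In this part, a subscript $(l)$ refers to the block length $n=2^l$. Fix a large $L$, and for $L'>L$ put
$$Q=\sum_{l=L}^{L'}\gamma_{l+2}\,S^-_{(l)}S^+_{(l)},\qquad\Lambda=\sum_{l=L}^{L'}\gamma_{l+2}^2.$$
Let $Q^*$ be the same sum with $(S^+_{(l)})_l$ replaced by an independent copy. We show that the laws of $Q$ and $Q^*$ stay apart as $L'\to\infty$.

If $l'\ge l+2$, the indices in $S^+_{(l)}$ and $S^+_{(l')}$ differ by at least $2^{l'-1}$. We have $V(2^l)\ge2^lg(2^l)$ and $V(2^{l'})\ge2^{l'-1}g(2^{l'-1})$. Together with Lemma 1(ii), this gives
$$|\mathbb ES^+_{(l)}S^+_{(l')}|\le C\Big(\frac{g(2^{l'-1})}{g(2^l)}\Big)^{1/2}\le C2^{-r|l-l'|/2}.$$
The final bound also holds for $|l-l'|\le1$, and for the negative blocks. Hence $\mathbb E(Q^*)^2\le C\Lambda$.

Given $T$, the variable $Q$ is a quadratic form in the innovations, with matrix $\mathbf M=\sum_l\gamma_{l+2}\,u^-_{(l)}\otimes u^+_{(l)}$. Since $\mathbb E\epsilon_0^4<\infty$, we have $\operatorname{Var}(Q\mid T)\le C\|\mathbf M\|_{HS}^2$. The two gap sequences are independent, so $\mathbb E\|\mathbf M\|_{HS}^2=\mathbb E(Q^*)^2$. Therefore
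$$\mathbb E(Q-\bar Q)^2\le C\Lambda,\qquad\text{where }\bar Q=\mathbb E(Q\mid T)=\sum_l\gamma_{l+2}\Gamma_{(l)}\ge0.$$

We know that $\mathbb E\bar Q\ge c_0\Lambda$ for some $c_0>0$, and that $\mathbb E\Gamma_{(l)}^2\le C$. By (19), with $n=2^l$,
$$\Gamma_{(l)}\le\frac{Cn}{V(n)}\big(1+(T_n-T_{n/2})+(T_{-n/2}-T_{-n})\big)^{-r}.$$
These upper bounds are independent for different $l$ and have means $C\gamma_l$. Since $\gamma_l\le1$, it follows that for $\Lambda\ge1$,
$$\mathbb E\bar Q^2\le C\Lambda+C\Big(\sum_{l=L}^{L'}\gamma_{l+2}\gamma_l\Big)^2\le C\Lambda^2.$$
The Paley–Zygmund inequality gives $P(\bar Q\ge c_0\Lambda/2)\ge c_1>0$, with $c_1$ independent of $L$ and $L'$. By Chebyshev's inequality,
$$\beta_Y(2^{L+1})\ge P(Q\ge c_0\Lambda/4)-P(Q^*\ge c_0\Lambda/4)\ge c_1-C/\Lambda.$$
Letting $L'\to\infty$ shows that $\beta_Y(2^{L+1})\ge c_1$ for every large $L$. This proves (18).

**Proof of (13).** By Lemma 1(i), $\delta(t)\le w(t)\le t^{-r}U(t)$. Independence of the increments gives $U(t)P(T_n\le4t)\le\sum_{k\ge n}P(T_k\le5t)$. By Proposition 2(iii),
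$$\tilde\beta(2n)\le C\sum_j\delta_{n,j}\le C\sum_{k\ge n}\sum_j2^{-jr}P(T_k\le5\cdot2^j)\le C\sum_{k\ge n}g(k).$$
Since $\sigma_Y(k)\sim\tilde C_dg(k)$, this proves (13). ∎

**Proof of Theorem 2.** We use Karamata's theorem (Bingham et al., 1987, Section 1.5.6). If $\mathbb E\Delta_1<\infty$ or $\alpha=1$, then $\mu$ is slowly varying, so $\delta(t)\to2d$. If $\alpha<1$, then
$$w(t)\sim(1-\alpha)\frac{t^{\alpha-r}}{\ell(t)},\qquad\delta(t)\to\max(\alpha-r,0).$$
All statements except (15) now follow from Theorem 1.

Let $\alpha<r$. By Lemma 1(i) and Proposition 1 of Ould Haye and Philippe (2025),
$$\mathbb E(1+T_n)^{-2r}\le Cb_n^{-2r},\qquad g(n)\asymp b_n^{-r}.$$
The sequence $b_n^{-r}$ is regularly varying with index $-r/\alpha<-1$. Thus $V$ is bounded, and (13) gives $\beta_Y(2n)\le Cnb_n^{-r}$.

By (19), $\|\Gamma_n\|_2\le Cnb_n^{-r}$ and $\mathbb E\Gamma_n\ge cnb_n^{-r}$. Then (20) gives $\alpha_Y(2n)\ge cnb_n^{-r}$ for large $n$. Monotonicity of the coefficients and regular variation of $b_n$ complete the proof. ∎

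**Remark 2.** Take normal innovations and $\alpha=1-2d$.

- If $\ell$ tends to a positive constant, then $\delta(t)\sim1/\log t$. The sequence $Y$ is absolutely regular, although its covariances are not summable.
- If $\ell(t)\sim\exp(-(\log t)^\theta)$ with $0<\theta<1$, then $\delta(t)\sim\theta(\log t)^{\theta-1}$. The sequence is $\rho$-mixing for every such $\theta$, and absolutely regular exactly when $\theta<1/2$.

**Remark 3.** Ibragimov (1975) proved the invariance principle for stationary $\rho$-mixing sequences that have a moment of order greater than two and whose partial sums have variance tending to infinity. Under (A), (F), (P) and $\delta(t)\to0$, it therefore applies to $\Phi(Y_{k+1},\dots,Y_{k+m})$ for every measurable $\Phi$ that meets these two requirements. Examples include lagged products and indicators, and no smoothness of $\Phi$ is needed.

**Remark 4.** The necessity of (c) for strong mixing uses only $a_i\sim C_di^{d-1}$ and finite variance. The necessity of (12) uses, in addition, only a fourth moment. We do not know how far (F) can be weakened in the converse direction. We have not determined the exact order of the coefficients on the line $\alpha=1-2d$.

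## 4 Proofs of Lemmas 1, 2 and 3

**Proof of Lemma 1.**

(i) The bounds on $U$ are those of Erickson (1973). Let $\tau=\min\{k\ge0:T_k>t\}$, so that $\mathbb E\tau=U(t)$. Then
$$t\le\sum_{k=1}^{\tau}\min(\Delta_k,t)\le2t,$$
and Wald's identity gives both bounds. The last inequality follows from $P(T_k\le t)\le P(T_n\le t)P(T_{k-n}\le t)$.

(ii) The variable $T_{km}$ is a sum of $k$ copies of $T_m$. By convexity,
$$g(km)\le\mathbb ET_{km}^{-r}\le k^{-r}\,\mathbb ET_m^{-r}\le2k^{-r}g(m).$$
For $0\le h\le h'$, the inequality $T_{h'}\ge T_{h'}-T_h$ gives
$$\mathbb E\big[(1+T_h)^{-r}(1+T_{h'})^{-r}\big]\le g(h)g(h'-h).$$
Summing over $h$ and $h'$ proves the second claim.

(iii) The function $t/\mu(t)$ is continuous and nondecreasing, equals 1 at $t=1$, and tends to infinity. Let $t_l$ be the first point where it equals $2^{l+1}$. Take $n=2^l$ and $t=t_l$, so that $w(t)=2nt^{-r}$.

Markov's inequality for $\sum_{k=1}^n\min(\Delta_k,t)$ gives $P(T_n\ge t)\le n\mu(t)/t=1/2$. Hence $ng(n)\ge w(t)/8$. Splitting according to whether $T_k\le t$, and using (i) and (4), we also get
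$$V(n)\le nt^{-r}+2\sum_{i\ge0:\ 2^i\le2t}2^{-ir}U(2^i)\le CW(t).$$
Thus $\delta(t_l)\le C\gamma(2^l)$.

For $t_l\le t\le t_{l+1}$, we have $w(t)\le2(t_l/t)^rw(t_l)$ and $W(t)\ge W(t_l)$. Consequently,
$$\delta(t)\le C(t_l/t)^r\gamma(2^l),\qquad\int_{t_l}^{t_{l+1}}\delta(t)^2\frac{dt}t\le C\gamma(2^l)^2.$$
Both claims follow. ∎

**Proof of Lemma 2.** We may assume $\lambda\le1$. For $s>0$, consider the Moreau envelope
$$H_s(z)=\min_y\Big\{H(y)+\frac{|z-y|^2}{2s}\Big\}.$$
It takes values in $[0,1]$ and satisfies $0\le H-H_s\le s/2$. Any minimizer $y$ satisfies $|z-y|\le2s$. So the vector $\kappa=(z-y)/s$ has $|\kappa|\le2$, and for every $v$,
$$H_s(z+v)-H_s(z)\le\langle\kappa,v\rangle+\frac{|v|^2}{2s}.\tag{21}$$

Let $z=\sum_ix_iv_i$ and $D_i=x_i'-x_i$, where $x'$ is an independent copy of $x$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that
$$\operatorname{Var}H_s(z)\le\mathbb E\sum_i\big(H_s(z+D_iv_i)-H_s(z)\big)_+^2.$$
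Put $\zeta_i=D_i^2\mathbf 1_{\{|D_iv_i|\le1\}}$. By (21), the sum is at most
$$\sum_i\mathbf 1_{\{|D_iv_i|>1\}}+8\Big\|\sum_i\zeta_iv_iv_i^\top\Big\|_{op}+\frac1{2s^2}\sum_i\zeta_i^2|v_i|^4.$$

Since $\sum_{i\ge1}\min(1,b^2/i^2)\le2b$ for $b\ge0$,
$$\sum_i\mathbb E\min(1,|D_iv_i|^4)\le2\lambda\,\mathbb ED_0^2=4\lambda.$$
This controls the first and third terms. For the second, the $\zeta_i$ are independent and $\mathbb E\zeta_i\le2$. Bounding the centred sum in Hilbert–Schmidt norm gives
$$\mathbb E\Big\|\sum_i\zeta_iv_iv_i^\top\Big\|_{op}\le2\lambda+\Big(\sum_i\mathbb E\zeta_i^2|v_i|^4\Big)^{1/2}\le2\lambda+2\sqrt\lambda.$$
Hence $\operatorname{Var}H(z)\le C(s^2+\sqrt\lambda+\lambda/s^2)$. Taking $s=\lambda^{1/4}$ finishes the proof. ∎

**Proof of Lemma 3.** It suffices to test against $F(x,y)=F_0(\Pi x,y)$, where $F_0$ is smooth and compactly supported with $|F_0|\le1$. Then $\operatorname{grad}_xF$ lies in the range of $\Pi$.

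Let $Z'$ and $Z''$ be standard normal vectors, independent of each other and of $x^+$. For $0\le\theta\le1$, put
$$Z=\theta Z'+\sqrt{1-\theta^2}\,Z'',\qquad m(\theta)=\mathbb EF\big(\varphi(Z),\,x^++B\varphi(Z')\big),$$
where $\varphi$ acts coordinatewise. The function $m$ is continuous. Its values at 1 and at 0 are the expectations under the joint law and under the product law. We must therefore bound $|m(1)-m(0)|$.

**Step 1: the derivative.** For $0<\theta<1$, the derivative in $\theta$ of the density of $(Z,Z')$ is obtained by applying $\sum_i\partial_{z_i}\partial_{z_i'}$ to that density. Integrating by parts, which (G) permits, gives
$$m'(\theta)=\sum_i\mathbb E\big[D_i\,\langle\operatorname{grad}_y\partial_{x_i}F,\,Be_i\rangle\big],\qquad D_i=\varphi'(Z_i)\varphi'(Z_i').$$

Next we integrate by parts in $x^+$. Let $\kappa$ be the vector with coordinates $-(p'/p)(x^+_k)$, and set $s=B^\top\kappa$. Then $s$ is independent of $(Z,Z')$, and $\mathbb Ess^\top=JB^\top B$. With $D=\operatorname{diag}(D_i)$,
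$$m'(\theta)=\mathbb E\langle\operatorname{grad}_xF,Ds\rangle=\mathbb E\langle\operatorname{grad}_xF,\Pi Ds\rangle=\frac{\mathbb E\langle\operatorname{grad}_{Z''}F,\eta\rangle}{\sqrt{1-\theta^2}},$$
where $\eta_i=(\Pi Ds)_i/\varphi'(Z_i)$.

For a function $H$ and a vector field $\eta$ in the Sobolev space of a standard Gaussian measure, the $L^2$ bound for the divergence operator (Nualart, 2006, Proposition 1.3.1) gives
$$\big(\mathbb E\langle\operatorname{grad}H,\eta\rangle\big)^2\le\mathbb EH^2\ \mathbb E\Big(|\eta|^2+\sum_{i,j}(\partial_j\eta_i)^2\Big).$$
We apply it in $Z''$, conditionally on $(Z',x^+)$. Since $|F|\le1$, we obtain
$$(1-\theta^2)\,m'(\theta)^2\le\mathbb E\Big(|\eta|^2+\sum_{i,j}(\partial_{Z_j}\eta_i)^2\Big).\tag{22}$$

**Step 2: the moments.** Put $\tau_i=\sum_{j\ne i}\Pi_{ij}D_js_j$. Then
$$\eta_i=\Pi_{ii}\varphi'(Z_i')s_i+\frac{\tau_i}{\varphi'(Z_i)},\qquad\partial_{Z_i}\eta_i=-\frac{\tau_i\,\varphi''(Z_i)}{\varphi'(Z_i)^2},$$
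$$\partial_{Z_j}\eta_i=\Pi_{ij}s_j\,\frac{\varphi''(Z_j)\varphi'(Z'_j)}{\varphi'(Z_i)}\qquad(j\ne i).$$
Given $s$, the pairs $(Z_j,Z_j')$ are i.i.d., so $\tau_i$ is independent of $Z_i$. Separating the mean and the variance of $\tau_i$ gives
$$\mathbb E(\tau_i^2\mid s)\le C\Big((\Pi s)_i^2+\sum_j\Pi_{ij}^2s_j^2\Big).$$

By (G) and Hölder's inequality, the factors involving $\varphi'$ and $\varphi''$ above have second moments bounded uniformly in $\theta$. Since $\sum_i\Pi_{ij}^2=\Pi_{jj}$, the right side of (22) is at most
$$C\,\mathbb E\Big(|\Pi s|^2+\sum_j\Pi_{jj}s_j^2\Big)=CJ\Big(\|B\Pi\|_{HS}^2+\sum_j\Pi_{jj}|Be_j|^2\Big).$$
As $\int_0^1(1-\theta^2)^{-1/2}d\theta=\pi/2$, integration over $\theta$ proves (9). ∎
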